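# Which kernel entries should be kept? Optimal puncturing masks for PCA and spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel puncturing lowers the cost of PCA and spectral clustering by evaluating only a fraction $\varepsilon$ of a Gram matrix, usually chosen by a Bernoulli mask. This article asks for the best mask at a given cost. For all masks that treat the data points alike, we show that the phase transition and eigenvector alignment depend on one generating function of the closed walks of the mask. Mask design thereby becomes a problem of extremal graph theory. Bernoulli masks are never optimal, subsampling is the worst choice, and complete $r$-partite masks are optimal at $\varepsilon=1-1/r$. Our main result is that, at $\varepsilon=22\%$ and for every effective signal-to-noise ratio of at least one, the asymptotically unique optimum splits the data into 100 batches and compares them along the edges of the Higman–Sims graph. The Clebsch graph plays the same role at $\varepsilon=5/16$ for stronger signals. The proof needs no computer. It also determines the least four-cycle density of regular triangle-free graphs of density $22\%$.

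## 1. Introduction

Forming the Gram matrix of $n$ data vectors in dimension $p$ takes order $n^2p$ operations, which often dominates the cost of a spectral method. Building on Zarrouk et al. (2020), Couillet, Chatelain and Le Bihan (2021) proposed to use instead

$$K=\Big\{\frac1p(X\odot S)^{\mathsf T}(X\odot S)\Big\}\odot B, \tag{1}$$

where the Bernoulli masks $S$ and $B$ puncture the data $X\in\mathbb R^{p\times n}$ and the kernel. They computed the phase transition of $K$ and compared it with that of subsampling, for which $B$ is block diagonal. At equal cost, the Bernoulli mask is far better.

Their comparison shows that the *position* of the retained entries matters. It leaves open where they should be placed. The same authors also note that Bernoulli masks prevent blockwise computation, so one might expect a conflict between accuracy and efficient implementation. We find instead that, at several densities, the most accurate mask consists of a bounded number of dense blocks.

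The closest analysis of a structured mask is that of Lebeau et al. (2022). They treat the band imposed by a data stream, with unpunctured data, through a circulant approximation. The formulas of Theorem 1 below extend theirs. Brennan et al. (2021) found that subgraph counts of a mask govern a different problem, that of distinguishing masked Wishart and Wigner matrices. To our knowledge, the optimization of $B$ in (1) has not been considered.

On the combinatorial side, Razborov (2021) asked for the least four-cycle density of a triangle-free graph of given edge density. A computer-assisted flag algebra proof showed that the Clebsch graph is extremal at $5/16$, which he described as seemingly the only nontrivial solved case. Cai et al. (2026) recently proved that the Higman–Sims graph maximizes the normalized least signless Laplacian eigenvalue of triangle-free graphs. Our objective involves cycles of all lengths, and its competitors may contain triangles, so neither result settles it.

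The article establishes the following.

1. Every homogeneous mask affects performance only through an explicit loss function $\Lambda$ (Theorem 1).
2. Bernoulli masks are never optimal. Design can divide their loss by a factor approaching four, and by no more. Multipartite masks are optimal at densities $1-1/r$ and, for strong signals, throughout $(2/5,1/2]$ (Theorem 2).
3. The Higman–Sims and Clebsch graphs are the unique optima at their densities, above explicit signal strengths (Theorem 3). Razborov's problem for regular graphs is solved at density $11/50$ (Corollary 1).

**Supplementary material.** Complete proofs follow the references.

## 2. The designed puncturing model

### 2.1 Abstract model

**Assumption 1 (Data).** $X=Z+\mu y^{\mathsf T}$, where $Z$ has independent $\mathcal N(0,1)$ entries. As $n\to\infty$,

$$p/n\to c_0\in(0,\infty),\qquad \|\mu\|^2\to\ell>0,\qquad \|\mu\|_\infty\to0.$$

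The vector $y$ has bounded entries, listed in uniformly random order, and $\|y\|^2=n$. The entries of $S$ are independent Bernoulli variables of mean $\varepsilon_S\in(0,1]$. The objects $Z,S,y$ are independent.

**Assumption 2 (Homogeneous mask of density $\varepsilon$).** $B\in\{0,1\}^{n\times n}$ is deterministic and symmetric, with zero diagonal. With $P=B/(\varepsilon n)$, there are constants $\tau_j$ such that

$$\max_i|(P1_n)_i-1|\to0,\qquad \max_i|n(P^j)_{ii}-\tau_j|\to0\quad\text{for each }j\ge2.$$

Assumption 2 requires equal treatment of the data: all points have asymptotically the same degree and the same numbers of closed walks. It prevents a mask from spending its whole budget on part of the data. Every sequence of vertex-transitive graphs of degree $\sim\varepsilon n$ satisfies it along a subsequence.

Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $P$. By convergence of moments,

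$$\sum_j\theta_j^2\delta_{\theta_j}\to\sigma,$$

where $\sigma$ is a measure on $[-1,1]$ of mass $1/\varepsilon$ with $\int\theta^{j-2}d\sigma=\tau_j$. The integer $d=\sigma(\{1\})\ge1$ counts the eigenvalues tending to $1$.

### 2.2 PCA, spectral clustering and examples of masks

Two-class clustering corresponds to $y\in\{\pm1\}^n$. Taking $\mu\sim\mathcal N(0,\ell I_p/p)$ and conditioning on it gives PCA for the rows of $X$, with principal component $y/\sqrt n$.

Two operations produce all the masks we need.

**Blow-up.** Given a vertex-transitive graph $\mathcal G$ of degree $k$ on $v$ vertices, split the data into $v$ equal batches, up to rounding. Compare two points when their batches are adjacent. The density is $k/v$, and the nonzero limits of the $\theta_j$ are the nonzero eigenvalues of $\mathcal G$ divided by $k$.

**Thinning.** Given a homogeneous mask of density $\varepsilon'\ge\varepsilon$, keep each edge independently with probability $\varepsilon/\varepsilon'$. The result is almost surely homogeneous, and $\sigma$ becomes $\sigma+(1/\varepsilon-1/\varepsilon')\delta_0$ (see Section C). The Bernoulli mask is the thinned complete graph.

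## 3. Main results

### 3.1 Phase transition and dominant eigenvectors

For $x>1$, define

$$\Phi(x)=\int\frac{\sigma(d\theta)}{(x-\theta)^2}=\sum_{j\ge2}\frac{(j-1)\tau_j}{x^j},\qquad \rho(x)=\frac{\varepsilon x}{c_0}+\varepsilon\int\frac{\sigma(d\theta)}{x-\theta}.$$

Let $x_*>1$ be the unique solution of $c_0\Phi(x_*)=1$.

**Theorem 1 (Performance of a homogeneous mask).** *Under Assumptions 1–2, let $x=1+\varepsilon_S\ell$. The $d$ largest eigenvalues of $K$ converge in probability to $\varepsilon_S\rho(\max(x,x_*))$. Their orthonormal eigenvectors $\hat v_j$ satisfy, in probability,*

$$\frac1n\sum_{j=1}^d(y^{\mathsf T}\hat v_j)^2\to\zeta=\frac{x-1}{x}\big(1-c_0\Phi(x)\big)_+.$$

The transition is therefore at $\ell=(x_*-1)/\varepsilon_S$. The Bernoulli mask has $\sigma=\delta_1+(1/\varepsilon-1)\delta_0$, which recovers the rank-one formulas of Couillet et al. (2021). Subsampling has $\sigma=\varepsilon^{-1}\delta_1$.

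A full kernel has $\Phi(x)=(x-1)^{-2}$. We accordingly define the *loss* of a mask by

$$\Lambda(x)=\Phi(x)-\frac1{(x-1)^2},\qquad\text{so that}\qquad \Lambda_{\rm Ber}(x)=\frac{1-\varepsilon}{\varepsilon x^2}.$$

Above the transition, the mask lowers the alignment by exactly $c_0(1-1/x)\Lambda(x)$. We call a mask *optimal at $x$* if it minimizes $\Lambda(x)$ among homogeneous masks of its density. Such a mask maximizes $\zeta$ for every $c_0$.

### 3.2 The best and the worst masks

**Theorem 2 (Range of the loss).** *Let $0<\varepsilon<1$ and $\kappa=\min\big(\frac{\varepsilon}{1-\varepsilon},\frac{1-\varepsilon}{\varepsilon}\big)$.*

*(i) For every homogeneous mask and every $x>1$,*

$$\frac{1-\varepsilon}{\varepsilon(x+\kappa)^2}\le\Lambda(x)\le\frac{1-\varepsilon}{\varepsilon(x-1)^2}.$$

*For each integer $r\ge2$, the balanced complete $r$-partite mask attains the lower bound at $\varepsilon=1-1/r$. Subsampling attains the upper bound at $\varepsilon=1/r$.*

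*(ii) At every density, some mask has $\Lambda(x)<\Lambda_{\rm Ber}(x)$ for all $x>1$.*

*(iii) If $2/5<\varepsilon\le1/2$, there is $x_0(\varepsilon)$ such that the thinned complete bipartite mask is optimal at every $x\ge x_0(\varepsilon)$.*

*(iv) As $\varepsilon\to0$, uniformly in $x>1$,*

$$\inf_B\Lambda(x)=\Lambda_{\rm Ber}(x)-2x^{-3}+O(\varepsilon x^{-4}).$$

**Remark 1 (Short cycles are costly).** The budget fixes $\tau_2=1/\varepsilon$, so the first adjustable term of $\Phi$ counts triangles. Subsampling creates as many as possible. A bipartite mask has none, but it has at least twice as many even cycles as a Bernoulli mask. At lower densities one can avoid triangles at a smaller price, which leads to the next result.

### 3.3 Two exceptional optima

A strongly regular graph with parameters $(v,k,0,\nu)$ is a triangle-free $k$-regular graph on $v$ vertices in which distinct nonadjacent vertices have $\nu$ common neighbors. Each graph below is vertex-transitive and is the only graph with its parameters (see Brouwer and Van Maldeghem, 2022).

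| Graph | Parameters | Eigenvalues (multiplicities) |
|---|---|---|
| Higman–Sims | $(100,22,0,6)$ | $22$ (1), $2$ (77), $-8$ (22) |
| Clebsch | $(16,5,0,2)$ | $5$ (1), $1$ (10), $-3$ (5) |

**Theorem 3 (Optimality of the Higman–Sims and Clebsch masks).**

*(a) Every homogeneous mask of density $11/50$ satisfies*

$$\Lambda(x)\ge\frac{77}{(11x-1)^2}+\frac{352}{(11x+4)^2}\qquad\text{for all }x\ge2.$$

*(b) Every homogeneous mask of density $5/16$ satisfies*

$$\Lambda(x)\ge\frac{10}{(5x-1)^2}+\frac{45}{(5x+3)^2}\qquad\text{for all }x\ge5.$$

*Equality holds at one such $x$ if and only if, after relabeling, the mask differs in $o(n^2)$ entries from the blow-up of the Higman–Sims graph in (a), or of the Clebsch graph in (b).*

The main inequality in the proof also applies to finite graphs, without Assumption 2.

**Corollary 1 (Fewest four-cycles).** *If $B$ is the adjacency matrix of a triangle-free graph on $n$ vertices, regular of degree $11n/50$, then*

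$$\operatorname{tr}B^4\ge0.003256\,n^4.$$

*Equality holds exactly for balanced blow-ups of the Higman–Sims graph.*

At this density, the best bound in Razborov (2021), which does not assume regularity, is $\varepsilon^4/(1-\varepsilon)\approx0.003003$.

## 4. Practical consequences: accuracy at equal cost

### 4.1 Performance

The table evaluates Theorem 1 at $\varepsilon_S\ell=1$. All masks except the first have density $22\%$. The values are limits, not simulations.

| Mask | Loss $\Lambda$ | Critical $p/n$ | $\zeta$ at $p/n=1/2$ |
|---|---|---|---|
| Full kernel | 0 | 1 | 0.250 |
| Higman–Sims | 0.695 | 0.590 | 0.076 |
| Thinned bipartite | 0.747 | 0.572 | 0.063 |
| Bernoulli | 0.886 | 0.530 | 0.028 |
| Four disjoint batches, thinned | 3.136 | 0.242 | 0 |

If $c_0\ge0.59$, the Higman–Sims mask has $x_*\ge2$. It then has the lowest phase transition among all homogeneous masks of its density.

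The gain from design is nonetheless bounded. By Theorem 2(i), $\Lambda_{\rm Ber}/\Lambda\le(1+\kappa/x)^2<4$. The factor four is approached at $\varepsilon=1/2$ as $x\downarrow1$. For small $\varepsilon$ or strong signals, Bernoulli masks are close to optimal.

### 4.2 Computation

**Remark 2 (Blockwise evaluation).** The Higman–Sims kernel consists of 1,100 dense products between batches of size $n/100$, and the Clebsch kernel of 40 products between batches of size $n/16$. Neither needs entrywise indexing. When $\varepsilon_S=1$, they avoid the irregular memory access reported by Couillet et al. (2021, Remark 3).

## 5. Concluding remarks

The statistical cost of a mask is a weighted count of its cycles. Minimizing it selects multipartite graphs at densities $1-1/r$, triangle-free pseudorandom graphs as $\varepsilon\to0$, and exceptional graphs at two densities in between.

These statements concern the dominant eigenvectors of (1), a rank-one signal and homogeneous masks. We have not determined whether the Higman–Sims mask remains optimal for $1<x<2$, or the Clebsch mask for $1<x<5$. An exact solution at every density appears difficult, since the first terms of $\Phi$ already raise a version of Razborov's problem.

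---

# Supplementary material

## A. Rationale

Theorem 1 follows the Schur complement and continuity scheme of local laws (Erdős et al., 2009). The equations close once one tracks the Hadamard product of the resolvent with the Gram matrix before the mask $B$ is applied.

For Theorem 3, we bound the loss by Hermite interpolation, as Cohn and Kumar (2007) do for energies on spheres. This leaves an inequality between cycles of lengths three, four and five. We prove it by expanding a square that measures the failure of triple regularity. The link between triple regularity and the Krein bound goes back to Cameron et al. (1978), and Razborov (2022) extended that bound beyond strongly regular graphs.

Auxiliary notation is local to each section.

## B. Proof of Theorem 1

Write $D_u=\operatorname{diag}(u)$ and $|A|_\infty=\max_{ij}|A_{ij}|$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): if $g$ has independent, centered, unit-variance, uniformly sub-Gaussian entries, then

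$$\mathbb P(|g^{\mathsf T}Ag-\operatorname{tr}A|>s)\le2\exp\big[-c\min(s^2/\|A\|_F^2,\ s/\|A\|)\big].$$

### Step 1: separating signal and noise

Set

$$\xi=\frac{Z\odot S}{\sqrt{\varepsilon_S}},\quad G=\frac{\xi^{\mathsf T}\xi}{p},\quad K_0=G\odot B,\quad t=\varepsilon_S\ell,\quad \tilde\mu=\sqrt{\varepsilon_S}\,\mu,\quad w=\xi^{\mathsf T}\tilde\mu.$$

The entries of $\xi$ are i.i.d., symmetric and sub-Gaussian, with variance one. Expanding $X\odot S=\sqrt{\varepsilon_S}\,\xi+D_\mu SD_y$ gives, in operator norm,

$$K/\varepsilon_S=K_0+\frac1p\big(tD_yBD_y+D_yBD_w+D_wBD_y\big)+o_{\mathbb P}(1). \tag{2}$$

There are two error terms. First, the off-diagonal entries of $S^{\mathsf T}D_\mu^2S$ have mean $\varepsilon_S^2\|\mu\|^2$ and variance at most $\sum_l\mu_l^4\to0$. Their fluctuations thus contribute $o_{\mathbb P}(1)$ in Frobenius norm.

Second, let $\mathring S=S-\mathbb ES$. Given $S$, the matrix $p^{-1}(\xi^{\mathsf T}D_\mu\mathring S)\odot B$ has independent centered Gaussian rows. Their covariances have norm at most $C\|\mu\|_\infty^2\|\mathring S\|^2/p^2=o_{\mathbb P}(1/n)$. A net argument bounds the norm of this matrix by $o_{\mathbb P}(1)$.

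With overwhelming probability, $\|G\|\le C$, $\max_k|G_{kk}-1|=o(1)$ and $\|K_0\|\le C$. For the last bound, apply Hanson–Wright to $u^{\mathsf T}K_0u=p^{-1}\sum_l\xi_{l\cdot}D_uBD_u\xi_{l\cdot}^{\mathsf T}$, using $\|D_uBD_u\|_F\le1$, and take a net of unit vectors $u$.

### Step 2: the resolvent of the noise

Since $\rho'=\frac{\varepsilon}{c_0}(1-c_0\Phi)$, the function $\rho$ maps $(x_*,\infty)$ increasingly onto $(z_*,\infty)$, where $z_*=\rho(x_*)$. Fix $E_0>z_*$. For $E\ge E_0$, put

$$x=\rho^{-1}(E),\qquad h=\frac{c_0}{\varepsilon x},\qquad \Pi=P(x-P)^{-1},\qquad M_*=B\Pi.$$

In this proof, $x$ varies with $E$. The columns of $P$ have norm $O(n^{-1/2})$ and $\|P\|\to1$. Power series and Assumption 2 then give, uniformly in $k$ and $E$,

$$|\Pi|_\infty\le C/n,\qquad (M_*)_{kk}=E-1/h+o(1),\qquad n(\Pi^2)_{kk}=\Phi(x)+o(1).$$

Also $B+M_*=\varepsilon nx\Pi$. The linear map

$$\mathcal L(\Delta)=x^{-1}P\big(\Delta+c_0n\operatorname{diag}(\Delta_{kk})\,\Pi\big)$$

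satisfies the stability bound

$$|\Delta|_\infty\le C\,|\Delta-\mathcal L(\Delta)|_\infty. \tag{3}$$

Indeed,

$$\Delta=c_0n\,\Pi\operatorname{diag}(\Delta_{kk})\,\Pi+(I+\Pi)(\Delta-\mathcal L(\Delta)).$$

By Cauchy–Schwarz, the entries of the first term are at most $(c_0\Phi(x)+o(1))|\Delta|_\infty$ in modulus, and $c_0\Phi(x)$ stays below a constant less than one.

Let $\eta=n^{-2/3}$, $z=E+i\eta$ and $Q=(z-K_0)^{-1}$. Let $Q^{(k)}$ be the resolvent after deleting row and column $k$, padded with zeros. Denote the columns of $B$ and $G$ by $b_k$ and $g_k$, and define

$$M=\tfrac1pB(Q\odot G)B,\qquad \Theta_{kj}=(b_k\odot g_k)^{\mathsf T}Q^{(k)}(b_j\odot g_k),$$

$$F=1+\tfrac1n\|Q\|_F^2,\qquad F_k=1+\tfrac1n\|Q^{(k)}\|_F^2.$$

The Schur complement formulas read $Q_{kk}=(z-\Theta_{kk})^{-1}$ and $Q=Q^{(k)}+Q_{kk}s_ks_k^{\mathsf T}$, where $s_k=e_k+Q^{(k)}(b_k\odot g_k)$. They yield the exact identity

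$$M=\frac1pB\operatorname{diag}\Big(\frac1{z-\Theta_{kk}}\Big)\big(\operatorname{diag}(G_{kk})B+\Theta\big). \tag{4}$$

Given the other columns of $\xi$, the variable $\Theta_{kj}$ is a quadratic form in column $k$. Its conditional mean is $M^{(k)}_{kj}=p^{-1}b_k^{\mathsf T}(Q^{(k)}\odot G)b_j$. With $L=\log^2n$, Hanson–Wright gives

$$|\Theta_{kj}-M^{(k)}_{kj}|\le L\sqrt{F_k/n},\qquad \|s_k\|^2\le LF_k.$$

By a polynomially fine grid, these bounds hold with overwhelming probability for all $j,k$ and all $E$ in a fixed interval $[E_0,E_1]$.

Whenever $\max_k|Q_{kk}|\le C$, the rank-one formula and the identity $\eta(F-1)=-\frac1n\Im\operatorname{tr}Q$ imply

$$F\le C/\eta,\qquad |M_{kj}-M^{(k)}_{kj}|+\eta|F-F_k|\le CLF_k/n=o(\eta F_k). \tag{5}$$

In that case $F_k=(1+o(1))F$ and $|\Theta-M|_\infty=o(1)$.

At $\Theta=M_*$, the right side of (4) equals $M_*+o(1)$, and its derivative is $\mathcal L+o(1)$. Put $\delta(E)=|\Theta-M_*|_\infty$. If $\delta(E)$ is below a small constant $\delta_0$, the $Q_{kk}$ are bounded, and (3)–(5) give $\delta\le C\delta^2+o(1)$. Hence $\delta=o(1)$.

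The constant $\delta_0$ does not depend on $E_1$. For large $E_1$ we have $\|Q\|\le2/E_1$ at $E=E_1$, so $M$ and $M_*$ have entries $O(1/E_1)$ there, and $\delta(E_1)<\delta_0$. Continuity in $E$ now shows that, with overwhelming probability and uniformly on $[E_0,E_1]$,

$$|\Theta-M_*|_\infty+|M-M_*|_\infty+\max_k|Q_{kk}-h|=o(1). \tag{6}$$

### Step 3: the noise has no upper outlier

We have $\Im Q_{kk}=|Q_{kk}|^2(\Im\Theta_{kk}-\eta)$. Taking imaginary parts in (4) and using (6),

$$\big|(\Im M-\mathcal L(\Im\Theta))_{ij}\big|\le C\eta+\frac{o(1)}n\sum_k\big(|\Im\Theta_{kj}|+|\Im\Theta_{kk}|\big). \tag{7}$$

All variables here are bounded by powers of $n(1+\|G\|)$, so the exceptional events are negligible in expectations.

Since $\Im Q^{(k)}=-\eta\,Q^{(k)}\overline{Q^{(k)}}$, the matrix of the quadratic form $\Im\Theta_{kj}$ has nuclear norm at most $C\eta F_k$. Fix an integer $m\ge0$. Use (5) to replace $F$ by $F_k$, average over column $k$, and use (5) again. This gives

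$$\mathbb E\big[F^m|\Im\Theta_{kj}|\big]\le C\eta\,\mathbb EF^{m+1},\qquad \mathbb E\big[F^m\Im(\Theta_{kj}-M_{kj})\big]=o(\eta)\,\mathbb EF^{m+1}.$$

Multiply (7) by $F^m$, take expectations and apply (3):

$$\big|\mathbb E[F^m\Im\Theta]\big|_\infty\le C\eta\,\mathbb EF^m+o(\eta)\,\mathbb EF^{m+1}.$$

On the other hand, $\eta(F-1)=\frac1n\sum_k(h^2+o(1))(\eta-\Im\Theta_{kk})$. Therefore $\mathbb EF^{m+1}\le C\,\mathbb EF^m+o(1)\,\mathbb EF^{m+1}$, and by induction $\mathbb EF^3\le C$ uniformly in $E$.

An eigenvalue within $\eta$ of $E$ forces $F\ge n^{1/3}/2$, which has probability $O(1/n)$. A union bound over $O(n^{2/3})$ values of $E$ excludes eigenvalues from $[E_0,E_1]$. As $\|K_0\|\le C$ and $E_0>z_*$ is arbitrary, $\lambda_1(K_0)\le z_*+o_{\mathbb P}(1)$. In particular, the estimates on $M$ and $Q_{kk}$ in (6) hold in probability at each real $z=E>z_*$.

In fact $\lambda_j(K_0)\to z_*$ for each fixed $j$. Otherwise, along a subsequence and with probability bounded below, all but $j$ eigenvalues would stay a fixed distance below $z_*$. The limit $h(E)$ of $\frac1n\operatorname{tr}Q(E)$ would then be Lipschitz on $(z_*,\infty)$, contradicting $\rho'(x_*)=0$.

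### Step 4: adding the signal

Fix $0<\delta<1/(1+t)$ such that $\pm\delta$ are not atoms of $\sigma$. In the signal terms of (2), keep only the eigenvalues of $P$ with $|\theta_j|>\delta$, and call the resulting matrix $K_\delta$.

The discarded part $B'$ of $B$ has norm at most $\delta n$ and columns of norm at most $\sqrt n$. Splitting the entries of $w$ at modulus $\delta^{-1/2}$ gives

$$\|B'D_w\|\le\sqrt\delta\,n+\Big(n\delta\sum_kw_k^4\Big)^{1/2}.$$

Since $\mathbb Ew_k^4\le C$, the truncation changes (2) by $O(\sqrt\delta)$ in expected norm.

The retained eigenvalues are bounded in number and converge. We denote their limits again by $\theta_j$. Their unit eigenvectors $u_j$ have entries $O(n^{-1/2})$, by the eigenvalue equation. With $U_j=[D_yu_j,\ D_wu_j]$,

$$K_\delta=K_0+\sum_jU_jC_jU_j^{\mathsf T},\qquad C_j\to\frac{\varepsilon\theta_j}{c_0}\begin{pmatrix}t&1\\1&0\end{pmatrix}.$$

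We claim that, for real $E>z_*$ and in probability,

$$U_i^{\mathsf T}Q(E)U_j\to1_{i=j}\,h\operatorname{diag}\Big(1,\frac{tx}{x-\theta_j}\Big). \tag{8}$$

For the upper left entry, the law of $\xi$ is invariant under column sign changes. The off-diagonal entries of $Q$ thus contribute a centered term of conditional variance $O(\|Q\|_F^2/n^2)\to0$. The diagonal contributes $h\,u_i^{\mathsf T}D_y^2u_j+o(1)$, which tends to $h1_{i=j}$ because $y$ is randomly ordered.

For the other entries, apply a uniformly random signed permutation to the rows of $\xi$. This preserves its law and leaves $Q$ unchanged. The mixed entries have the form $a^{\mathsf T}\tilde\mu$ with $\|a\|=O(1)$. They are centered, with conditional variance $O(\|\tilde\mu\|_\infty^2)$. The last entry is $\tilde\mu^{\mathsf T}A\tilde\mu$, where $A=\xi D_{u_i}QD_{u_j}\xi^{\mathsf T}$ has bounded norm. Its conditional variance is also $O(\|\tilde\mu\|_\infty^2)$, and its conditional mean is

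$$\frac{\|\tilde\mu\|^2}{p}\operatorname{tr}A=\|\tilde\mu\|^2\,u_i^{\mathsf T}(Q\odot G)u_j=(t+o(1))\frac{p\,u_i^{\mathsf T}Mu_j}{(\varepsilon n)^2\theta_i\theta_j}.$$

Together with (6), this proves (8).

The determinant lemma and Woodbury's identity now give

$$\frac{\det(E-K_\delta)}{\det(E-K_0)}\to\prod_j\frac{x-(1+t)\theta_j}{x-\theta_j},\qquad \frac1ny^{\mathsf T}(E-K_\delta)^{-1}y\to f(E):=h\,\frac{x-1}{x-1-t}.$$

The second limit holds for $x>\max(1+t,x_*)$. It uses the fact that $1_n/\sqrt n$ is within $o(1)$ of the span of $u_1,\dots,u_d$.

Apply the theorems of Vitali and Hurwitz along almost surely convergent subsequences. The outliers of $K_\delta$ above $z_*$ converge, with multiplicity, to the values $\rho((1+t)\theta_j)$ for which $(1+t)\theta_j>x_*$. Every later eigenvalue of fixed index tends to $z_*$, by interlacing and Step 3. These limits and $f$ do not depend on $\delta$, so letting $\delta\to0$ transfers them to $K/\varepsilon_S$.

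If $1+t>x_*$, the top $d$ eigenvalues tend to $\lambda=\rho(1+t)$ and are separated from the others. Their total alignment therefore tends to

$$\lim_{E\downarrow\lambda}(E-\lambda)f(E)=\frac{c_0t}{\varepsilon(1+t)}\,\rho'(1+t)=\zeta.$$

If $1+t\le x_*$, the alignment is asymptotically at most $(E-z_*)f(E)$ for every $E>z_*$. This bound vanishes as $E\downarrow z_*$, because $E-z_*=O((x-x_*)^2)$. ∎

## C. Proof of Theorem 2

**Thinning.** Let $\tilde P$ be the normalized thinned mask. Almost surely $\|\tilde P-P\|=O(n^{-1/2})$. Hoeffding's inequality controls the degrees and gives $\max_i\|P(\tilde P-P)e_i\|=o(n^{-1/2})$. Hence, for $j\ge3$ and uniformly in $i$,

$$n(\tilde P^j)_{ii}=n(\tilde Pe_i)^{\mathsf T}P^{j-2}(\tilde Pe_i)+o(1)=n(P^j)_{ii}+o(1).$$

Only $\tau_2$ changes, which proves the claim of Section 2.2.

Now put $\sigma_0=\sigma-\delta_1$. This measure has mass $(1-\varepsilon)/\varepsilon$ and first moment $\tau_3-1$, and $\Lambda(x)=\int(x-\theta)^{-2}d\sigma_0$.

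**(i)** Any two vertices have at least $(2\varepsilon-1-o(1))n$ common neighbors. This gives Goodman's (1959) bound $\tau_3\ge(2\varepsilon-1)_+/\varepsilon^2$. The mean of the normalized measure $\sigma_0$ is therefore at least $-\kappa$. Since $(x-\theta)^{-2}$ is increasing and convex in $\theta\le1$, both bounds follow. For the two stated masks, $\sigma_0$ is concentrated at $-1/(r-1)=-\kappa$ and at $1$, respectively.

**(ii)** Thin a complete $r$-partite mask with $1-1/r\ge\varepsilon$. Compared with the Bernoulli mask, this moves mass $1/(r-1)$ of $\sigma_0$ from $0$ to $-1/(r-1)$.

The remaining parts use the exact expansion

$$\Lambda(x)=\Lambda_{\rm Ber}(x)+\frac{2(\tau_3-1)}{x^3}+\int\psi\,d\sigma_0,\qquad \psi(\theta)=\frac{\theta^2(3x-2\theta)}{x^3(x-\theta)^2}\ge0. \tag{9}$$

**(iii)** For the thinned bipartite mask, $\tau_3=0$ and the integral in (9) equals $\psi(-1)$. For any mask, with $\theta_-=\lim\theta_n\le0$, the integral is at least

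$$\theta_-^2\psi(\theta_-)\ge\psi(-1)-Cx^{-4}(1+\theta_-).$$

It thus suffices to prove $1+\theta_-\le C_\varepsilon\tau_3$, and we may assume that $\tau_3$ is small.

We use two classical results. A graph with $o(n^3)$ triangles can be made triangle-free by deleting $o(n^2)$ edges (Ruzsa and Szemerédi, 1978). A triangle-free graph with minimum degree above $2n/5$ is bipartite (Andrásfai et al., 1974). Apply the first, discard the few vertices that lose many edges, and apply the second. A maximum cut of $B$ then leaves $I\le\gamma n^2$ internal edges, where $\gamma\to0$ as $\tau_3\to0$.

By asymptotic regularity, both sides of the cut have at most $0.51n$ vertices. By maximality, each vertex has at least $0.2n$ neighbors across it. At most $40I/n$ vertices have more than $0.05n$ internal neighbors, and they span at most $800I^2/n^2\le I/2$ edges. Every other internal edge lies in at least $(0.35+0.2-0.51)n$ triangles with apex across the cut. Hence $\tau_3\ge c\limsup I/n^2$. Testing $P$ on the sign vector of the cut gives $1+\theta_n\le4I/(\varepsilon n^2)+o(1)$, as required.

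**(iv)** The lower bound follows from (9) and $\tau_3\ge0$. For every $j>1$ not divisible by $3$, Alon (1994) constructs a triangle-free Cayley graph on $2^{3j}$ vertices, of degree $2^{j-1}(2^{j-1}-1)$, whose nontrivial eigenvalues are $O(2^j)$. Choose one with density in $[\varepsilon,C\varepsilon]$, blow it up and thin it. Then $\tau_3=0$ and $\sigma_0$ is supported in $[-C'\varepsilon,C'\varepsilon]$, so the integral in (9) is $O(\varepsilon x^{-4})$. ∎

## D. Proof of Theorem 3 and Corollary 1

Let $(v,k,\nu,r,s)$ be $(100,22,6,2,-8)$ in case (a) and $(16,5,2,1,-3)$ in case (b). Put $m=k-\nu$.

Give each data point mass $v/n$, and weight all sums over vertices accordingly. The total mass is then $v$, and the degrees are $k$. The bracket $\langle\cdot\rangle$ denotes the weighted sum over all free indices, divided by $v$. All quantities below are bounded. We pass to a subsequence along which the brackets converge, and omit errors that are uniformly $o(1)$.

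Write $\bar B_{ab}=1-B_{ab}$ and define

$$q_{ab}=\sum_wB_{aw}B_{bw},\qquad q_{abc}=\sum_wB_{aw}B_{bw}B_{cw},\qquad D=q-\nu\bar B,\qquad \bar D=\bar B\odot D.$$

Without indices, $q$ means $q_{ab}$, and products inside brackets are entrywise. Set

$$T=\langle Bq\rangle,\qquad N=\langle D^2\rangle,\qquad Y=\langle D_{ab}D_{ac}B_{bc}\rangle,\qquad V=\langle\bar D^2(m-D)\rangle.$$

Let $\bar N$ and $\bar Y$ be $N$ and $Y$ with $\bar D$ in place of $D$. On non-edges we have $-\nu\le D\le m$, so $|\bar D|\le m$ and $V\ge0$.

Regularity gives $\sum_bD_{ab}=k^2-\nu(v-k)=m$. Homogeneity gives, for every $a$,

$$\sum_bB_{ab}q_{ab}=T,\qquad \sum_b\bar D_{ab}=m-T,\qquad \sum_bD_{ab}^2=N.$$

For the proposed optimum, $D$ equals $m$ within each batch and $0$ elsewhere. Thus $T=Y=V=0$ and $N=m^2$.

### Step 1: reduction to short cycles

Put $z=kx$ and $\lambda_j=k\theta_j$, and let $\omega=\lim\frac1v\sum_{j\ge2}\lambda_j^2\delta_{\lambda_j}$. Then

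$$\Lambda(x)=v\int(z-\lambda)^{-2}\,d\omega.$$

The mass of $\omega$ is $k-k^2/v$. As an operator, $D$ has eigenvalue $m$ on constants and eigenvalues $\lambda_j(\lambda_j+\nu)$ on their orthogonal complement. Up to constants independent of the mask, $T$, $N$ and $Y$ are therefore the $\omega$-integrals of $\lambda$, $(\lambda+\nu)^2$ and $\lambda(\lambda+\nu)^2$.

The function $(z-\lambda)^{-2}$ has positive fourth derivative for $\lambda<z$. It thus lies above the cubic that matches its value and slope at $r$ and at $s$. With $\alpha=z-r$ and $\beta=z-s$, this cubic is

$$\frac1{\beta^2}+\frac{2(\alpha+\beta)}{\alpha^3\beta^3}\Big[(\lambda-s)^2(\lambda-r+\gamma_2)+\gamma_1(\lambda-s)\Big],$$

where

$$\gamma_1=\frac{\alpha^3}{\alpha+\beta},\qquad \gamma_2=\frac{\alpha(2\alpha+\beta)}{2(\alpha+\beta)}.$$

Since $\nu=-r-s$, the square bracket equals $\lambda(\lambda+\nu)^2+h_2(\lambda+\nu)^2+h_1\lambda$ plus a constant, with

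$$h_2=\gamma_2+r,\qquad h_1=\gamma_1+2r\gamma_2+r^2+2rs.$$

For the proposed optimum, $\omega$ is supported on $\{r,s\}$, and the loss $\Lambda_*$ is the right side in Theorem 3. Consequently, for some $c(z)>0$,

$$\Lambda(x)-\Lambda_*(x)\ge c(z)\big[Y+h_2(N-m^2)+h_1T\big]. \tag{10}$$

Both $\gamma_2$ and $\gamma_1/\gamma_2=2\alpha^2/(2\alpha+\beta)$ increase with $z$. Evaluating them at the endpoint gives the following.

- In case (a), for $z\ge44$, we have $\gamma_2>30.3$ and $\gamma_1/\gamma_2>25.9$. Hence $h_2>32$ and $h_1-27h_2=\gamma_1-23\gamma_2-82>0$.
- In case (b), for $z\ge25$, we have $\gamma_2>17.5$ and $\gamma_1/\gamma_2>15.1$. Hence $h_2>18$ and $h_1-15h_2=\gamma_1-13\gamma_2-20>0$.

### Step 2: auxiliary bounds

Let $\bar D^\pm$ be the positive and negative parts of $\bar D$, and define

$$J_\pm=\langle B_{aw}q_{aw}B_{wb}\bar D^\pm_{ab}\rangle,\qquad e_{ab}=\sum_cq_{abc}(1-\bar B_{ac}\bar B_{bc}).$$

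With $Y_-=\max(-Y,0)$, we claim that

$$J_++J_-\le T\sqrt{kN},\qquad \langle\bar De\rangle\le2J_+,\qquad \bar Y\ge-V,\qquad Y_-\le\min(V+2J_-,\ kN). \tag{11}$$

The first bound is Cauchy–Schwarz in $b$. The second follows from $0\le e_{ab}\le\sum_cq_{abc}(B_{ac}+B_{bc})$ and $\sum_cq_{abc}B_{ac}=\sum_wB_{aw}q_{aw}B_{wb}$.

For the third, use $D_{ab}D_{ac}\ge-\frac12(D_{ab}^2+D_{ac}^2)$. If $ab$ is a non-edge, then $\sum_c\bar B_{ac}B_{bc}=k-q_{ab}=m-D_{ab}$, which gives the bound.

For the last, expanding $D=\bar D+B\odot q$ gives $Y\ge\bar Y-2J_-$. Also $|Y|\le kN$, since the weighted adjacency operator has norm $k$.

### Step 3: the main inequality in case (a)

Let $I_{abc}=\bar B_{ab}\bar B_{bc}\bar B_{ca}$ and

$$\chi=I+B_{ab}B_{bc}B_{ca}=1-\sum_{\rm cyc}B_{ab}+\sum_{\rm cyc}B_{ab}B_{ac}.$$

Define the functions of three vertices

$$\Psi=q_{abc}-2\chi,\qquad H=\tfrac14I\,(D_{ab}+D_{bc}+D_{ca}),\qquad \Xi=\Psi-H.$$

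This choice comes from the fact that independent triples of the Higman–Sims graph have two common neighbors. On its blow-up, $\Xi$ vanishes unless all three points lie in one batch.

*Computing $\langle\Xi^2\rangle$.* Double counting gives

$$\langle q_{abc}^2\rangle=\langle q^3\rangle,\qquad \langle q_{abc}\chi\rangle=k^3-3kT+3\langle Bq^2\rangle,\qquad \langle\chi\rangle=v^2-3vk+3k^2.$$

Substituting $q=D+6$ on non-edges,

$$\langle\Psi^2\rangle=\langle\bar D^3\rangle+18\bar N+\langle B(q^3-12q^2)\rangle+156T-4608.$$

For a non-edge $ab$, we have $\sum_cI=v-2k+q_{ab}=62+D_{ab}$ and $\sum_cI\Psi=20D_{ab}+8-e_{ab}$. Hence

$$2\langle\Psi H\rangle=\tfrac32\big[20\bar N+8(16-T)-\langle\bar De\rangle\big],$$

$$\langle H^2\rangle=\tfrac3{16}\big[62\bar N+\langle\bar D^3\rangle\big]+\tfrac38\big[(16-T)^2-\bar Y\big].$$

Since $\langle\bar D^3\rangle=16\bar N-V$, these combine into

$$\langle\Xi^2\rangle=\tfrac{149}8\bar N-\tfrac{19}{16}V-\tfrac38\bar Y+\langle B(q^3-12q^2)\rangle+156T+\tfrac38T^2+\tfrac32\langle\bar De\rangle-4704. \tag{12}$$

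*Bounding $\langle\Xi^2\rangle$ below.* Fix $a$. For each non-neighbor $b$, put $\eta_b=22-q_{ab}=16-D_{ab}\in[0,22]$. For two non-neighbors $b,c$, inclusion–exclusion gives $q_{abc}\ge22-\eta_b-\eta_c$. It follows that

$$\Xi_{abc}\ge8-\tfrac34(\eta_b+\eta_c).$$

If $bc$ is a non-edge, this uses $D_{bc}\le16$. If it is an edge, it uses $\Xi=q_{abc}$ and $\eta_b+\eta_c\le44$.

Set $\phi_b=8-\frac32\eta_b$ on non-neighbors and $\phi_b=0$ on neighbors. The arithmetic–geometric mean inequality gives $\Xi_{abc}^2\ge\phi_b^+\phi_c^+$. Therefore

$$\sum_{b,c}\Xi_{abc}^2\ge\Big(\sum_b\phi_b^+\Big)^2\ge16\sum_b\phi_b^+-64.$$

As $|\bar D|\le16$, we have $\phi_b^+\ge\phi_b\bar D_{ab}^2/256$. Averaging over $a$,

$$\langle\Xi^2\rangle\ge\tfrac12\bar N-\tfrac3{32}V-64. \tag{13}$$

Finally, $q\le22$ gives $\langle B(q^3-12q^2)\rangle\le10\langle Bq^2\rangle=10(N-\bar N)$. Combining this with (11)–(13) yields

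$$\boxed{\ \tfrac{145}8(N-256)+156T+\tfrac38T^2+3J_+\ \ge\ \tfrac{23}{32}V.\ } \tag{14}$$

### Step 4: conclusion in case (a)

Put $u=N-256+27T$. We show that

$$32u\le Y_-\quad\Longrightarrow\quad u=T=V=Y_-=0. \tag{15}$$

Assume the left side. Since $Y_-\le22N$, we get $27T\le256$, so $T<10$. Also $\sqrt N\le16+u_+/32$. By (11),

$$3(J_++J_-)\le15T\sqrt N\le240T+\tfrac{75}{16}u_+,\qquad \tfrac{23}{32}V\ge23u_+-3J_-.$$

Insert these bounds and $N-256=u-27T$ into (14):

$$\tfrac{145}8u+\tfrac{75}{16}u_+-23u_+\ \ge\ \Big(\tfrac{145\cdot27}{8}-156-\tfrac{30}8-240\Big)T\ \ge\ 89T.$$

Because $\frac{145}8+\frac{75}{16}<23$, the left side is negative unless $u=0$. Thus $u=T=0$. Then $J_\pm=0$ and $N=256$, so (14) gives $V=0$ and (11) gives $Y_-=0$. This proves (15).

In particular, $32u\ge Y_-$ for every mask. The bracket in (10) is therefore at least

$$Y+h_2u\ge(h_2-32)u\ge0.$$

This proves the inequality in (a). Equality forces $u=0$, and hence $T=V=0$ by (15).

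### Step 5: case (b)

Take $\Psi=q_{abc}-\chi$ and $H=\frac13I(D_{ab}+D_{bc}+D_{ca})$. The same counts give

$$\langle\Psi^2\rangle=\langle\bar D^3\rangle+6\bar N+\langle B(q^3-6q^2)\rangle+18T-35.$$

On non-edges, $\sum_cI=8+D_{ab}$ and $\sum_cI\Psi=4D_{ab}+2-e_{ab}$. Therefore

$$\langle\Xi^2\rangle=\tfrac{14}3\bar N-\tfrac43V-\tfrac23\bar Y+\langle B(q^3-6q^2)\rangle+18T+\tfrac23T^2+2\langle\bar De\rangle-41.$$

With $\eta_b=5-q_{ab}\in[0,5]$, the pointwise bound becomes $\Xi_{abc}\ge1-\frac23(\eta_b+\eta_c)$. Taking $\phi_b=1-\frac43\eta_b$ gives $\langle\Xi^2\rangle\ge\frac29\bar N-\frac8{27}V-1$. Since $q\le5$, the analogue of (14) is

$$\tfrac{40}9(N-9)+18T+\tfrac23T^2+4J_+\ge\tfrac{10}{27}V.$$

Put $u=N-9+15T$ and suppose that $18u\le Y_-$. Then $Y_-\le5N$ gives $T\le3/5$, and (11) gives

$$4(J_++J_-)\le9T(3+u_+/6)\le27T+u_+,\qquad \tfrac{10}{27}V\ge\tfrac{20}3u_+-4J_-.$$

Consequently $\frac{40}9u+u_+-\frac{20}3u_+\ge21T$, which forces $u=T=0$ and then $V=Y_-=0$. As in Step 4, the bracket in (10) is at least $(h_2-18)u\ge0$, and equality requires $T=V=0$.

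### Step 6: the equality case

Suppose that $T=V=0$. Outside a set of pairs of vanishing mass, $q$ is then $o(1)$ on edges, and within $o(1)$ of $\nu$ or $k$ on non-edges. Call $a,b$ *twins* if $q_{ab}\ge k-\delta_n$, where $\delta_n\to0$ sufficiently slowly. Since $\sum_bD_{ab}=m$, all vertices outside a set of vanishing mass have twins of total mass $1+o(1)$.

The symmetric difference of the neighborhoods of $a$ and $b$ has mass $2(k-q_{ab})$. By the triangle inequality, two vertices with $q_{ab}\le\nu+o(1)$ have disjoint sets of twins. Choosing nonexceptional vertices greedily therefore yields $v$ disjoint classes, each of mass $1+o(1)$.

Within a class, rows of $B$ agree in all but $o(n)$ positions. By symmetry, $B$ is within $o(n^2)$ entries of a balanced blow-up of a graph on $v$ vertices. This graph has degree $k$, has no loops or triangles because $T=0$, and has $\nu$ common neighbors for each pair of distinct nonadjacent vertices. It is thus the Higman–Sims or the Clebsch graph.

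Conversely, changing $o(n^2)$ entries changes no $\tau_j$, and so does not change $\Lambda$. This completes the proof of Theorem 3. ∎

### Proof of Corollary 1

The derivation of (14) used only regularity and the constancy of $\sum_bB_{ab}q_{ab}$. In a regular triangle-free graph, these hold exactly, with $T=J_+=0$. Hence $N\ge256$, and equality forces $V=0$. Moreover,

$$\langle q^2\rangle=N+2\cdot6\cdot16+36\cdot78=N+3000,\qquad \operatorname{tr}B^4=100\,(n/100)^4\langle q^2\rangle.$$

This proves the bound. If equality holds, Step 6 applies with no error terms and identifies the graph as a balanced blow-up of the Higman–Sims graph. Such a blow-up has $N=256$, so it attains the bound. ∎
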